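# Smoothed Horizons—Polynomial Look-Ahead for Nonconvex Predictive Control of Controllable Plants with Noisy References in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A forward-only predictive controller can lengthen its horizon until the first control no longer depends on what follows. With a nonconvex objective this may never happen. This paper shows that weak noise in the references makes it happen after polynomially many steps. The plant and costs may be nonlinear and time varying. They are assumed smooth, and the plant is assumed uniformly controllable on a compact region whose bounds are inactive. The state and input references carry independent, bounded, unimodal noise of density at most $1/\sigma$. The expected horizon that fixes the globally optimal control within $\varepsilon$, for every terminal cost, is then $O(\sigma^{-\kappa n^2}+\sigma^{-1}\log^2(1/\sigma)\log(1/\varepsilon))$, where $n$ is the state dimension and $\kappa$ is an absolute constant. Order $\sigma^{-2}$ can be necessary. A polynomial bound with exact termination is also proved for fully connected finite-state plants. Both bounds rest on an entropy inequality that limits how long the cost difference of two competing plans can stay bounded.

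**Index Terms**—Nonlinear model predictive control, adaptive horizons, estimation control duality, smoothed analysis, entropy power inequality.

## I. Introduction

Model predictive control (MPC) truncates an unending optimal control problem, and the prediction horizon determines both the price and the quality of each update. Hamzezadeh and Petruska [1] treat the references as measurements for a Kalman smoother, compute the first control by a forward recursion, and stop once later stages cease to affect it. They establish geometric convergence for linear-quadratic problems. For nonlinear problems they offer their stopping metrics only as local indicators.

The obstacle is real. Under a nonconvex objective, two distant plans can remain tied forever, and then no horizon determines the first control. This paper asks how long such ties last when the references carry a little noise, as measurements do. This is a smoothed analysis, in the sense of Spielman and Teng [2], of the forecast horizon [3]. Three lines of earlier work bear on the question.

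*Structural conditions* exclude ties by assumption. Exponential turnpike theorems use strict dissipativity [4]. Decay of sensitivity and the resulting regret bounds use uniform second-order conditions [5], [6]. Convergence of continuous-state maximum a posteriori paths has been proved under log-concavity [7]. Such conditions need not hold when, for example, an obstacle can be passed on either side.

*Random forcing* can remove ties. Optimal paths merge in finite hidden Markov models and in random max-plus products under suitable support conditions [8], [9]. The closest results concern randomly forced Lagrangian systems on the torus, for which E, Khanin, Mazel and Sinai [10], Khanin and Zhang [11], and Iturriaga, Khanin and Zhang [12] prove hyperbolicity and exponential convergence. These arguments first wait for a favorable stretch of noise. They do not give a waiting time polynomial in the inverse noise strength.

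*Fluctuation arguments* suggest that the wait should be short. Following Imry and Ma [13], the cost difference between two fixed plans is a random walk, and it exceeds the cost of switching after about $\sigma^{-2}$ steps. Optimal plans, however, depend on the noise and might cancel this walk. The general theorems of Aizenman and Wehr [14] and Dario, Harel and Peled [15] control averages of the two configurations. They do not show that the configurations approach each other.

The main contribution here is a polynomial bound on the expected horizon for smooth, uniformly controllable plants of fixed dimension with inactive bounds (Theorem 3). It requires no convexity, dissipativity, second-order condition, discounting or stationarity. A second contribution is an exact version for finite-state plants in which every transfer is available (Theorem 2). To the author's knowledge, no polynomial bound was known in either generality. A third is the tool behind both (Theorem 1): a sum of nondegenerate terms can stay bounded for $N$ steps only if information of order $\log N$ passes between its past and its future.

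Section II defines the problem and two global termination metrics. Section III proves the entropy bound and treats finite-state plants. Section IV treats nonlinear plants and the closed loop. Section V gives lower bounds and limitations.

## II. Preliminaries

Norms are Euclidean unless marked, and logarithms are natural. For an interval $K$ of indices, $Y_K$, $Y_{<K}$ and $Y_{>K}$ collect the terms of a sequence in, before and after $K$. Discrete entropy, differential entropy and mutual information are $\mathsf H$, $\mathsf h$ and $\mathsf I$. The symbols $\kappa,\kappa_0,\kappa_1,\kappa_2$ denote absolute constants, and $\kappa$ may differ between statements.

### A. Model Predictive Control

The plant is
$$x_k=f_k(x_{k-1},u_k),\qquad \chi_k=(x_k,u_k)\in\mathcal X\times\mathcal U\subset\mathbb R^n\times\mathbb R^m .$$
An *arc* on $[s,t]$ consists of a state $x_s\in\mathcal X$ and feasible stages $\chi_{s+1},\dots,\chi_t$. Its cost is
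$$J_{s,t}(\chi)=\sum_{k=s+1}^{t}\big(\ell_k(x_{k-1},u_k)-\xi_k^\top\chi_k\big).\tag{1}$$
Up to a constant, the last term is the effect of moving the reference in $\frac12\|\chi_k-z_k\|^2$ from $z_k$ to $z_k+\xi_k$. The controller learns $f_k$, $\ell_k$ and $\xi_k$ when it reads stage $k$.

**Assumption 1.** The functions $f_k,\ell_k$ are fixed before the noise is drawn. All entries of all $\xi_k$ are independent, lie in $[-1,1]$, and have unimodal densities bounded by $1/\sigma$, where $0<\sigma\le\frac12$.

Uniform noise on $[-\sigma,\sigma]$ qualifies, so rare large perturbations are not available to break ties.

### B. Forward Recursion and Termination Metrics

An arc is *optimal* if it globally minimizes (1) among arcs with the same end states. Write $V_{s,t}(x,y)$ for the optimal cost from $x$ to $y$. It obeys the forward recursion
$$V_{s,t+1}(x,y)=\min_{z\in\mathcal X}\big[V_{s,t}(x,z)+V_{t,t+1}(z,y)\big].\tag{2}$$
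The following metrics are named after those in [1], but compare all terminal states:
$$\rho_N=\operatorname{diam}\{u_1:\ \chi\text{ is an optimal arc on }[0,N]\text{ starting at }x_0\},$$
$$\tau_{s,t}=\max_{x,y,x',y'}\big[V_{s,t}(x,y')+V_{s,t}(x',y)-V_{s,t}(x,y)-V_{s,t}(x',y')\big].\tag{3}$$

Every solution with horizon at least $N$, under any terminal cost, has its first control in the set defining $\rho_N$. Conversely, each member of that set is optimal under some terminal constraint. Thus the first $N$ with $\rho_N\le\varepsilon$ is the shortest horizon at which all continuations agree on the first control within $\varepsilon$.

**Lemma 1.** If $s\le s'<t'\le t$, then $\tau_{s,t}\le\tau_{s',t'}$. If $\chi$ is optimal on $[s,t]$ and $t\ge s+2$, then for every $y$,
$$J_{s,s+1}(\chi)+V_{s+1,t}(x_{s+1},y)\le V_{s,t}(x_s,y)+\tau_{s+1,t}.\tag{4}$$

*Proof.* Two optimal arcs can exchange their endings across $[s',t']$ at a total extra cost of at most $\tau_{s',t'}$. This proves the first claim. For the second, let $\chi'$ be optimal from $x_s$ to $y$. Optimality of $\chi$ gives
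$$J_{s,s+1}(\chi)+V_{s+1,t}(x_{s+1},x_t)\le J_{s,s+1}(\chi')+V_{s+1,t}(x'_{s+1},x_t).$$
Replacing $x_t$ by $y$ changes the difference of the two sides by at most $\tau_{s+1,t}$. ∎

## III. Information and the Merging of Plans

The costs of two optimal arcs differ by a bounded amount on every interval. This section shows that, if the arcs stay apart, the entropy of their cost difference must nevertheless grow with the length of the interval.

### A. Entropy of a Dependent Sum

The first lemma is an entropy power inequality with a penalty for dependence; see [16] for other inequalities of this kind. Its proof adapts Rioul's transport argument [17].

**Lemma 2.** Let $(U_1,U_2)$ be a bounded random pair plus an independent nondegenerate Gaussian vector. Then
$$\mathsf h(U_1+U_2)\ge\tfrac12\big(\mathsf h(U_1)+\mathsf h(U_2)\big)+\tfrac14-4\,\mathsf I(U_1;U_2).$$

*Proof.* Put $i=\mathsf I(U_1;U_2)$ and $\gamma=\frac12\log(2\pi e)$. The densities are smooth and positive, so $U_j=T_j(G_j)$ with $T_j$ an increasing diffeomorphism and $G_j$ standard normal. Then $\mathbb E\log T_j'(G_j)=\mathsf h(U_j)-\gamma$ and $\mathsf h(G_1,G_2)=2\gamma-i$.

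Let $A=(G_1+G_2)/\sqrt2$ and $B=(G_1-G_2)/\sqrt2$, and write $\mathsf h(B)=\gamma+t$. Hence $\mathsf h(A\mid B)=\gamma-i-t$. For fixed $B$, the sum $U_1+U_2$ increases in $A$ with derivative $(T_1'+T_2')/\sqrt2\ge\sqrt{2T_1'T_2'}$. Therefore
$$\mathsf h(U_1+U_2)\ge\mathsf h(U_1+U_2\mid B)\ge\tfrac12\big(\mathsf h(U_1)+\mathsf h(U_2)\big)+\tfrac12\log2-i-t .$$

By data processing, the relative entropy of $B$ from the standard normal law is at most $i$. It equals $(\mathbb EB^2-1)/2-t$, and $\mathbb EB^2\ge e^{2t}$ because Gaussians maximize entropy. If $t\ge0$, this gives $t^2\le i$. In all cases $t\le\sqrt i\le\frac1{12}+3i$. Finally, $\frac12\log2-\frac1{12}>\frac14$. ∎

### B. Bounded Sums Require Long-Range Information

For an interval $K$, let $K^-$ and $K^+$ be the adjacent intervals of the same length, and put $Y_{K^\pm}=(Y_{K^-},Y_{K^+})$.

**Theorem 1.** Let $Y_1,\dots,Y_N$ be random vectors, let $X_k$ be a real function of $Y_k$, and put $S(K)=\sum_{k\in K}X_k$. Suppose that, for an integer $d\ge1$ and numbers $\Lambda\ge1$ and $E\ge0$:

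1. $|S(K)|\le\Lambda$ for every interval $K$;
2. $\mathsf I(Y_{<K};Y_{>K}\mid Y_K)\le E$ whenever $|K|=d$;
3. $\mathsf h(S(K)\mid Y_{K^\pm})\ge-E$ whenever $|K|=2d$ and $K^\pm\subset[1,N]$.

Then $N\le d\,(2\Lambda e^E)^{\kappa}$.

*Proof.* Assume $N\ge12d$. Put $d_j=2d\,5^j$, and let $L$ be the largest integer with $6d_L\le N$. An interval of length $d_j$ has *level* $j$. For such an interval define
$$a(K)=\mathsf h\big(S(K)+Z\mid Y_{K^\pm}\big),$$
where $Z$ is an independent centered Gaussian of variance $2^{j-L}$. At level $0$, $a(K)\ge-E$. At level $L$, $a(K)\le\frac12\log(2\pi e(\Lambda^2+1))$.

*One level.* Divide an interval $K$ of level $j+1$ into five equal parts, and call the second and fourth its children $K_1,K_2$. Put $\widehat K=K^-\cup K\cup K^+$. Let $O_i$ be the part of $\widehat K$ outside $K_i^-\cup K_i\cup K_i^+$, and set
$$\lambda(K_i)=\mathsf I\big(Y_{K_i};Y_{O_i}\mid Y_{K_i^\pm}\big).$$
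Let $\mathcal W$ collect $Y$ on $\widehat K\setminus(K_1\cup K_2)$. Let $U_i=S(K_i)+Z_i$, with independent Gaussians of variance $2^{j-L}$. The other three parts of $S(K)$ are functions of $\mathcal W$, so
$$a(K)\ge\mathsf h(U_1+U_2\mid\mathcal W).$$
Conditioning and data processing give
$$a(K_1)\ge\mathsf h(U_1\mid\mathcal W)\ge\mathsf h(U_1\mid\mathcal W,U_2)\ge\mathsf h(U_1\mid Y_{K_1^\pm},Y_{O_1})\ge a(K_1)-\lambda(K_1).$$
The same holds with the indices exchanged. In particular, $\mathsf I(U_1;U_2\mid\mathcal W)\le\lambda(K_i)$ for both $i$. Applying Lemma 2 conditionally on $\mathcal W$ yields
$$a(K)\ge\tfrac14+\tfrac12\sum_{i=1}^2\big(a(K_i)-5\lambda(K_i)\big).$$
Iterate this inequality downward from an interval of level $L$. If $\bar\lambda_j$ is the mean of $\lambda$ over its descendants of level $j$, then
$$\tfrac L4\le E+\tfrac12\log\big(2\pi e(\Lambda^2+1)\big)+5\sum_{j<L}\bar\lambda_j .\tag{5}$$

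*The total loss.* For $s<t$ put $\iota(s,t)=\mathsf I(Y_s;Y_t\mid Y_{s+1},\dots,Y_{t-1})\ge0$. For consecutive intervals $I_1,I_2,I_3$, the chain rule, applied outward from $I_2$, gives
$$\mathsf I(Y_{I_1};Y_{I_3}\mid Y_{I_2})=\sum_{s\in I_1,\ t\in I_3}\iota(s,t).\tag{6}$$
Split $O_i$ into its left and right parts $O^-$ and $O^+$. The chain rule also gives
$$\lambda(K_i)\le\mathsf I\big(Y_{O^-};Y_{K_i},Y_{K_i^+}\mid Y_{K_i^-}\big)+\mathsf I\big(Y_{O^-},Y_{K_i^-},Y_{K_i};Y_{O^+}\mid Y_{K_i^+}\big).$$
By (6), the two terms are sums over disjoint sets of pairs. Hence $\lambda(K_i)$ is at most the sum of $\iota(s,t)$ over $s,t\in\widehat K$ with $d_j<t-s<15d_j$.

Now place the top interval uniformly among its admissible positions, of which there are at least $N/2$. For a given node $K$ of level $j+1$, a given pair at such a distance lies in $\widehat K$ with probability at most $30d_j/N\le30(t-s)/N$. Each distance belongs to $(d_j,15d_j)$ for at most two values of $j$. The average of $\sum_j\bar\lambda_j$ over positions is therefore at most
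$$\frac{60}N\sum_{t-s>2d}(t-s)\,\iota(s,t).$$
A pair in this sum encloses $t-s-d\ge(t-s)/2$ intervals of length $d$. Summing hypothesis 2 over these intervals and using (6) bounds the last display by $120E$.

Thus (5) gives $L\le2404E+2\log(2\pi e(\Lambda^2+1))$. Since $N<60d\,5^L$, the theorem follows. ∎

**Remark.** For stationary Gaussian sequences, information between past and future is classically tied to regularity of the spectrum [18]. Theorem 1 assumes neither Gaussianity nor stationarity. Its mechanism is that all time scales draw on one information budget.

### C. Finite-State Plants

**Assumption 2.** The set $\mathcal X\subset[-\Lambda,\Lambda]^n$ is finite, where $\Lambda\ge1$. Every one-stage transfer between its points has an optimal control, and $|V_{k-1,k}|\le\Lambda$ for all noise values.

Fix two pairs of end states on $[0,N]$, and let $b_k=(x_k,x_k')$ be the states of the two optimal arcs. For $0<r\le1$, let $\mathcal B$ be the event that $\|x_k-x_k'\|_\infty\ge r$ for all $0<k<N$. Write $\mathbb Q=\mathbb P(\,\cdot\mid\mathcal B)$.

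**Lemma 3.** Let Assumptions 1 and 2 hold. Suppose that $\mathbb P(\mathcal B)\ge e^{-E}$ and that, for an integer $w\ge0$,
$$\mathsf H_{\mathbb Q}(b_k\mid\xi_{k-w},\dots,\xi_{k+w})\le E\qquad(w<k\le N-w).\tag{7}$$
Then $N\le(w+1)\big(2n\Lambda e^E/(\sigma r)\big)^{\kappa_0}$.

*Proof.* Two distinct state sequences with the same ends have a cost difference that is affine and nonconstant in some noise entry. Optimal state sequences are therefore almost surely unique on every interval. Consequently, given $b_k$, the earlier states are functions of $\xi_1,\dots,\xi_k$, and the later states are functions of $\xi_{k+1},\dots,\xi_N$.

Apply Theorem 1 under $\mathbb Q$. Take $d=2w+1$ and $Y_k=(b_{k-1},\xi_k,b_k)$, and let $X_k$ be the difference of the two stage costs.

*Hypothesis 1.* Replacing the first and last stages of an arc shows that $V_{s,t}$ varies by at most $4\Lambda$. Hence $|S(K)|\le4\Lambda$.

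*Hypothesis 2.* For $K=[k-w,k+w]$, the chain rule and the preceding functional dependence give
$$\mathsf I(Y_{<K};Y_{>K}\mid Y_K)\le\mathsf I(Y_{\le k};Y_{>k}\mid\xi_K,b_k)\le\mathsf I(\xi_{<K};\xi_{>K}\mid\xi_K,b_k).$$
The right side is at most $\mathsf I(\xi_{<K};\xi_{>K}\mid\xi_K)+\mathsf H(b_k\mid\xi_K)$. Since $\mathbb P$ is a product law, the first term is at most the relative entropy of $\mathbb Q$ from $\mathbb P$, which is $-\log\mathbb P(\mathcal B)$. The total is at most $2E$.

*Hypothesis 3.* Let $K=(s,t]$ have length $2d$, and put $k=s+d$. Let $\xi_{-k}$ be the noise of all stages except $k$, and let $F=S([1,N])$.

Vary the noise entry that multiplies coordinate $i$ of the state at time $k$. Both optimal costs are concave in this entry, with slopes $-x_{k,i}$ and $-x'_{k,i}$. These slopes are monotone and lie in $[-\Lambda,\Lambda]$. The line therefore splits into at most $19\Lambda/r$ intervals on which each slope varies by at most $r/4$. On any such interval where the slopes somewhere differ by at least $r$, the function $F$ is monotone with absolute slope at least $r/2$. Summing over $i$ gives, for every Borel set $A$,
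$$\mathbb P(\mathcal B,\ F\in A\mid\xi_{-k})\le D\,|A|,\qquad D=\frac{38n\Lambda}{\sigma r^2}.$$
It follows that
$$\mathsf h_{\mathbb Q}(F\mid\xi_{-k})\ge-\log D+\mathbb E_{\mathbb Q}\log\mathbb P(\mathcal B\mid\xi_{-k})\ge-\log D-E .$$
The last step holds because $\mathbb E_{\mathbb Q}\log[\mathbb P(\mathcal B\mid\xi_{-k})/\mathbb P(\mathcal B)]$ is a relative entropy.

Every $Y_j$ with $j\notin K$ is a function of $(\xi_{-k},b_s,b_t)$, and so is $F-S(K)$. The windows in (7) around $s$ and $t$ omit $k$. Hence
$$\mathsf h(S(K)\mid Y_{K^\pm})\ge\mathsf h(F\mid\xi_{-k},b_s,b_t)\ge-\log D-3E .$$
Theorem 1 now applies with parameters $4\Lambda$ and $3E+\log D$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let distinct states be at least $r\in(0,1]$ apart in the maximum norm. There is an integer
$$T\le\big(2n\Lambda|\mathcal X|/(\sigma r)\big)^{\kappa}$$
such that $\mathbb P(\tau_{s,s+jT}>0)\le10^{-j}$ for all $s\ge0$ and $j\ge1$. Once $\tau_{1,N}=0$, the optimal first controls are the same for every terminal cost.

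*Proof.* Take $w=0$ and $E=\log(10|\mathcal X|^4)$, so that (7) is automatic. Let $T$ exceed the bound of Lemma 3. For each of the $|\mathcal X|^4$ choices of end states, the two arcs fail to meet with probability less than $e^{-E}$. Arcs that meet can exchange endings at no cost. Thus $\tau_{s,s+T}=0$ with probability at least $0.9$.

Disjoint blocks are independent, so Lemma 1 gives the tail bound. The last assertion follows from (4). ∎

## IV. Nonlinear Plants

**Assumption 3.** The sets $\mathcal X$ and $\mathcal U$ are compact, convex and contained in the balls of radius $M\ge1$ about the origin. On the unit neighborhood of $\mathcal X\times\mathcal U$, the functions $f_k,\ell_k$ are $C^3$, with values and derivatives through third order bounded by $M$. For all $x,y\in\mathcal X$, some $u\in\mathcal U$ satisfies $f_k(x,u)=y$. Moreover, $\partial_uf_k\,\partial_uf_k^\top\succeq M^{-2}\mathbb I$ on $\mathcal X\times\mathcal U$.

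**Assumption 4.** For all noise values, every optimal arc keeps its controls at least $1/M$ from the boundary of $\mathcal U$. Its states, other than the two ends, stay at least $1/M$ from the boundary of $\mathcal X$.

**Remark.** An underactuated plant is put in this form by grouping a fixed number of steps into one stage. The noise on the skipped states is conditioned upon and absorbed into $\ell_k$. Two steps suffice for an Euler-discretized pendulum with a large enough input range. If all transfers are possible with some input margin, Assumption 4 can be arranged by high smooth penalties near the boundaries, in line with the soft treatment of constraints in [1].

Assumptions 1, 3 and 4 hold throughout this section. Positive constants $c,C$ depend only on $n,m,M$ and may change between lines.

Theorem 2 cannot simply be applied to a grid. An accurate grid has a size that grows with $N$, which makes the bound circular. The remedy is to show that nearby noise almost determines the fine digits of an optimal state, so that (7) holds with a much smaller $E$.

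### A. Local Structure of Optimal Arcs

Fix an optimal arc $\chi^*$. Let $\Pi_k$ project orthogonally onto the kernel of $\partial_uf_k(x^*_{k-1},u^*_k)$, and put
$$q_k=\big(x_k-x_k^*,\ \Pi_k(u_k-u_k^*)\big).$$
At the initial time, only the state part is used. The map $u\mapsto(f_k(x,u),\Pi_ku)$ has a uniformly invertible derivative near $\chi^*$. By the implicit function theorem and Assumption 4, the $q_k$ are free coordinates for arcs in a neighborhood of $\chi^*$ of uniform size, subject only to the end states lying in $\mathcal X$. In these coordinates,
$$J=\sum_kF_k(q_{k-1},q_k),\qquad\|q_k\|\le\|\chi_k-\chi_k^*\|\le C(\|q_{k-1}\|+\|q_k\|),\tag{8}$$
and the first three derivatives of $F_k$ are bounded by $C$.

Moving an end state in (8), and using convexity of $\mathcal X$, shows that every $V_{s,t}$ is $C$-Lipschitz. This gives the following *exchange bound*. Suppose two arcs are each within $\delta$ of optimal cost, and their states come within $\delta$ at some interior time. Exchanging their endings there shows that the bracket in (3), for their end states, is at most $C\delta$.

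Say that $\chi^*$ has *growth* $\mu$ on a set $I$ of stages if every arc with the same ends satisfies
$$J(\chi)-J(\chi^*)\ge\mu\sum_{j\in I}\|\chi_j-\chi_j^*\|^2.\tag{9}$$
If one optimal arc has this property, so does every optimal arc with those ends.

Growth at a single time under random linear perturbations is used in [11]. The next lemma treats a whole window, by the paraboloid argument behind the Aleksandrov–Bakelman–Pucci estimate [19].

**Lemma 4.** For fixed end states, growth $\mu$ on $I$ fails with probability at most $C\mu|I|/\sigma$.

*Proof.* Fix the noise outside $I$. Let $p$ be the density of $\xi_I$, and let $\mathcal G$ be the closed set of values of $\xi_I$ for which growth holds.

For each vector $\theta$, set $\xi_I=\theta$ and choose a minimizer $\chi(\theta)$ of $J(\chi)-\mu\|\chi_I\|^2$. Put $T(\theta)=\theta+2\mu\chi_I(\theta)$. Completing the square shows that $\chi(\theta)$ satisfies (9) when $\xi_I=T(\theta)$. Thus $T(\theta)\in\mathcal G$. Comparing the minimizers for two values gives $(\theta-\theta')^\top(\chi_I(\theta)-\chi_I(\theta'))\ge0$. Hence $T$ does not decrease distances, and so does not decrease outer Lebesgue measure.

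Let $p_*(\theta)=\inf\{p(\theta+v):\|v\|_\infty\le2\mu M\}$. For each $a>0$, the map $T$ sends $\{p_*>a\}$ into $\mathcal G\cap\{p>a\}$. Integrating over $a$ gives $\mathbb P(\mathcal G)\ge\int p_*$.

For one unimodal factor of $p$, taking this infimum shortens each superlevel interval by at most $4\mu M$. It therefore removes mass at most $4\mu M/\sigma$. There are $(n+m)|I|$ factors. ∎

A *grid-optimal* arc of mesh $g$ is an optimal arc of the problem whose states are restricted to $\mathcal X\cap g\mathbb Z^n$. Mesh $g=0$ means no restriction.

**Lemma 5.** Let $I=[k-w,k+w]$ with $w\ge2$, and let $\chi^*$ be optimal with growth $\mu\le1$ on $I$. Let $\chi$ be a grid-optimal arc of mesh $0\le g\le c$ that contains the stages in $I$, with any end times and end states. If $\Delta:=\max_{j\in I}\|\chi_j-\chi_j^*\|\le c\mu$, then
$$\|\chi_k-\chi_k^*\|\le\frac C\mu\Big(e^{-c\sqrt\mu\,w}\Delta+g\sqrt w\Big).$$

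*Proof.* Consider the variables $q_j$ in (8) with $|j-k|<w$. At $\chi^*$ their gradient vanishes, and by (9) their Hessian is at least $2\mu\mathbb I$. At $\chi$ each block of the gradient is at most $Cg$. Indeed, the control coordinates are free, and moving a state coordinate by $\pm g$ cannot lower the cost.

Subtracting the gradients gives $Hq=v+v'$, where $H$ is the Hessian averaged along the segment between the two arcs in these coordinates. The vector $v$ is supported on the two outermost blocks and has norm at most $C\Delta$, while $\|v'\|\le Cg\sqrt w$. The matrix $H$ is symmetric and block tridiagonal. By the third-derivative bound, its spectrum lies in $[\mu,C]$.

The decay argument of Demko, Moss and Smith [20] now applies. On $[\mu,C]$, the function $1/z$ is within $(C/\mu)e^{-c\sqrt\mu\,d}$ of a polynomial of degree less than $d$. Such a polynomial in $H$ has zero blocks at distance $d$ from the diagonal. Thus $\|(H^{-1})_{ij}\|\le(C/\mu)e^{-c\sqrt\mu\,|i-j|}$. Use this for $v$ and $\|H^{-1}\|\le1/\mu$ for $v'$ to bound $q_{k-1}$ and $q_k$. Then apply (8). ∎

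### B. Approach in Polynomial Time

**Lemma 6.** There is an absolute integer $\kappa_1$ such that, for every integer $R\ge\max(C,1/\sigma)$ and $N=R^{\kappa_1n^2}$,
$$\mathbb P(\tau_{s,s+N}>C/R)\le0.01 .$$

*Proof.* Take $s=0$ and $\kappa_1\ge77$, and set
$$g=N^{-2},\qquad r=R^{-1},\qquad w=R^{5n+6},\qquad\mu=R^{-10n-9}.$$
For large $R$, $Ng\le\mu^4$ and $e^{-c\sqrt\mu\,w}=e^{-cR^{3/2}}\le g$.

The grid problem of mesh $g$ satisfies Assumption 2 with $\Lambda=C$. Since $\mathcal X$ is convex and contains a ball of radius $1/M$, every state is within $Cg$ of the grid. By rounding the states of an optimal arc, a grid-optimal arc costs at most $CNg$ more than the unrestricted optimum with the same ends.

Fix two pairs of grid end states. Define $b_k$, $\mathcal B$ and $\mathbb Q$ for the grid problem as in Lemma 3. The main step is to prove
$$\mathbb P(\mathcal B)<R^{-5n}.\tag{10}$$
Suppose this fails. Fix $k$ with $w+1<k\le N-w-1$, and put $I=[k-w,k+w]$. Let $\mathcal G$ be the event that both unrestricted optimal arcs have growth $\mu$ on $I$. Lemma 4 gives
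$$\mathbb Q(\mathcal G^c)\le C\mu wR^{5n}/\sigma\le CR^{-2}.$$

Work on $\mathcal G$. For either pair of ends, let $\chi^*$ be the unrestricted optimal arc and $\chi$ the grid-optimal arc. By (9), they are within $C\mu^{3/2}$ of each other on $I$.

Fix a $\mu^4$-net of $\mathcal X$ with at most $C\mu^{-4n}$ points. Let $\hat\chi$ be optimal on $[k-w-2,k+w+1]$ between the net points nearest to $\chi^*$ at those times. Insert $\hat\chi$ into $\chi^*$, readjusting its first and last stages. By the Lipschitz bound, this costs at most $C\mu^4$. Hence $\hat\chi$ is also within $C\mu^{3/2}$ of $\chi^*$ on $I$. Lemma 5 applies to both $\chi$ and $\hat\chi$, and gives
$$\|x_k-\hat x_k\|\le Cg\sqrt w/\mu\le g\mu^{-2}.$$

For each pair of net points, $\hat\chi$ is almost surely unique by Lemma 4, and it depends only on $\xi_{k-w-1},\dots,\xi_{k+w+1}$. At most $C\mu^{-2n}$ grid points lie within $g\mu^{-2}$ of $\hat x_k$. Thus on $\mathcal G$, the pair $b_k$ belongs to a list, determined by this local noise, of size at most $(C\mu^{-10n})^2\le\mu^{-21n}$. In any event it takes at most $Cg^{-2n}$ values. Splitting according to membership in the list gives
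$$\mathsf H_{\mathbb Q}(b_k\mid\xi_{k-w-1},\dots,\xi_{k+w+1})\le\log2+21n\log\tfrac1\mu+CR^{-2}\log N\le400n^2\log R$$
for large $R$.

Apply Lemma 3 with radius $w+1$ and $E=400n^2\log R$. It gives $N\le R^{\kappa_2n^2}$, where $\kappa_2$ does not depend on $\kappa_1$; only the required size of $R$ does. Choosing $\kappa_1>\kappa_2$ yields a contradiction and proves (10).

Finally, choose a $C/R$-net of $\mathcal X$ consisting of at most $CR^n$ grid points. By (10), outside an event of probability $CR^{4n}R^{-5n}\le0.01$, every two grid-optimal arcs with ends in this net come within $C/R$ of each other. The exchange bound controls the bracket in (3) on the net. The Lipschitz bound extends it to all end states. ∎

### C. Length of the Adaptive Horizon

For a fixed initial state, let $N_\varepsilon$ be the first $N\ge2$ at which both $\rho_N\le\varepsilon$ and $\tau_{1,N}\le\varepsilon$.

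**Theorem 3.** Let Assumptions 1, 3 and 4 hold, and let $0<\varepsilon\le\frac12$. There are an absolute constant $\kappa$ and a constant $C=C(n,m,M)$ such that
$$T_\varepsilon=\Big\lceil C\big(\sigma^{-\kappa n^2}+\sigma^{-1}\log^2(1/\sigma)\log(1/\varepsilon)\big)\Big\rceil$$
satisfies
$$\mathbb P(\tau_{s,s+jT_\varepsilon}>\varepsilon)\le10^{-j}\qquad(s\ge0,\ j\ge1).\tag{11}$$
Moreover, $\mathbb E N_\varepsilon\le CT_\varepsilon$ for every fixed initial state.

*Proof.* Choose $w=\lceil C_1\sigma^{-1}\log^2(1/\sigma)\rceil$ and $\mu=c_1\sigma/w$. Take $c_1$ small enough that, by Lemma 4, growth $\mu$ fails on a window of $2w+1$ stages with probability at most $0.01$. Since $\sqrt\mu\,w\ge\sqrt{c_1C_1}\log(1/\sigma)$, a large $C_1$ makes $\mu^{-3}e^{-c\sqrt\mu\,w}$ smaller than any prescribed constant, uniformly in $\sigma$. Also $\mu\ge c\sigma^3$.

For a small constant $c_2$, Lemma 6 supplies a length $N_0\le C\sigma^{-\kappa n^2}$ across which $\tau\le c_2\mu^3$ with probability at least $0.99$. Form a block $[0,T]$ from $N_0$ stages, then $2G$ windows, then $N_0$ more stages, where $G$ is even. Put $a=N_0$ and $b=T-N_0$.

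Let $\chi^*$ be optimal on the block between two fixed states. Call a window *good* if $\chi^*$ has growth $\mu$ on it. By Markov's inequality and a union bound, the following hold together with probability at least $0.94$:

- Both $\tau_{0,a}$ and $\tau_{b,T}$ are at most $c_2\mu^3$.
- At least half of the first $G$ windows, and at least half of the last $G$, are good.

Work on this event, and let $\chi$ be any optimal arc on $[0,T]$. As in [11], [12], an excess cost serves as a Lyapunov function. Define
$$e(s,t)=V_{0,s}(x_0^*,x_s)+V_{s,t}(x_s,x_t)+V_{t,T}(x_t,x_T^*)-J(\chi^*).$$
It has three properties.

First, $e(a,b)\le\tau_{0,a}+\tau_{b,T}\le2c_2\mu^3$. To see this, note that $\chi$ costs no more than the best route between its ends through $x_a^*$ and $x_b^*$. Then use (3) to change the outer ends to $x_0^*$ and $x_T^*$.

Second, (9) gives $\mu\|\chi_j-\chi_j^*\|^2\le e(s,t)$ on every good window inside $(s,t]$.

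Third, whenever the two state differences are small,
$$e(s,t)\le C\big(\|x_s-x_s^*\|^2+\|x_t-x_t^*\|^2\big).$$
This follows by moving just these two states of $\chi^*$ in (8), where the first-order term vanishes.

Start from $(s_0,t_0)=(a,b)$. For $1\le i\le G/2$, let $s_i$ and $t_i$ be the centers of the $i$th good windows from the left and from the right. If $e(s_{i-1},t_{i-1})\le2c_2\mu^3$, the second property permits Lemma 5 on both windows. With the third property and the choice of $C_1$, this gives
$$\max\big\{\|x_{s_i}-x^*_{s_i}\|^2,\ e(s_i,t_i)\big\}\le C\mu^{-3}e^{-2c\sqrt\mu\,w}\,e(s_{i-1},t_{i-1})\le\tfrac14e(s_{i-1},t_{i-1}).$$
By induction, $\chi$ is within $2^{-G/2}$ of $\chi^*$ in state at time $s_{G/2}$. This time does not depend on $\chi$, so the exchange bound gives $\tau_{0,T}\le C2^{-G/2}$.

Taking $G$ of order $\log(1/\varepsilon)$ proves (11) for $j=1$, since the argument applies at any starting time. Independence of disjoint blocks and Lemma 1 prove it for all $j$.

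For the control metric, fix one terminal state at time $N$. If its optimal arc has growth $\mu'$ on $\{1\}$, then (4) and (9) give $\rho_N\le2\sqrt{\tau_{1,N}/\mu'}$. Take
$$\mu'=\sigma10^{-j},\qquad\varepsilon_j=\mu'\varepsilon^2/4,\qquad N=1+jT_{\varepsilon_j}\le Cj^2T_\varepsilon .$$
Lemma 4 and (11) show that $\mathbb P(N_\varepsilon>Cj^2T_\varepsilon)\le C10^{-j}$. Summing over $j$ bounds the expectation. ∎

### D. Closed-Loop Operation

**Algorithm 1: Forward-Only Control with a Global Stopping Test** (at time $t$, with tolerance $\varepsilon_t\in(0,\frac12]$)

1. Set $N\gets2$ and form $V_{t+1,t+2}$.
2. While $\tau_{t+1,t+N}>\varepsilon_t$, read one more stage, update $V$ by (2), and increase $N$ by one.
3. Choose any terminal state, and apply the first control of an optimal arc from $x_t$ to that state at time $t+N$.

**Corollary 3.1.** Let Assumptions 1, 3 and 4 hold. The horizon $N(t)$ selected by Algorithm 1 has mean at most $CT_{\varepsilon_t}$. Almost surely, for every $T$, the closed-loop trajectory satisfies
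$$J_{0,T}\le\min_yV_{0,T}(x_0,y)+\sum_{t<T}\varepsilon_t+C .$$

*Proof.* The stopping test does not involve the closed-loop state, so (11) bounds the mean.

Choose $T'>T$ beyond every $t+N(t)$ with $t<T$, and put $W_t(x)=\min_yV_{t,T'}(x,y)$. Apply (4) with the state at time $t+N(t)$ of an arc attaining $W_t(x_t)$. This gives
$$J_{t,t+1}+W_{t+1}(x_{t+1})\le W_t(x_t)+\varepsilon_t .$$
Sum over $t<T$. The claim follows because $W_0(x_0)\le V_{0,T}(x_0,y)+W_T(y)$ for every $y$, and $W_T$ varies by at most $C$. ∎

With $\varepsilon_t=(t+2)^{-2}$, the controller stays within a constant of the clairvoyant global optimum for all time. Its expected look-ahead is polynomial in $1/\sigma$ and logarithmic in $t$.

## V. Case Studies and Discussion

### A. A Double Well

**Theorem 4.** There is a scalar time-invariant problem satisfying Assumptions 3 and 4 with the following properties. Without noise, $\rho_N\ge\frac32$ for all $N\ge2$. With uniform noise on $[-\sigma,\sigma]$, $\mathbb P(\rho_N\ge\frac32)\ge\frac12$ whenever $2\le N\le\sigma^{-2}/6$.

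*Proof.* Take $x_k=u_k$, $x_0=0$, $\mathcal X=[-2,2]$ and $\mathcal U=[-3,3]$. The stage cost is
$$P(x_k)+(x_k-x_{k-1})^2-\zeta_kx_k,$$
where $\zeta_k$ is the sum of the two entries of $\xi_k$. The potential $P$ is smooth and even. It equals $400(|x|-1)^2$ for $|x|\ge\frac34$ and is at least $25$ elsewhere.

Replacing an interior state by $1$ raises the terms other than $P$ by at most $24$. Every interior state of an optimal arc therefore has $|x_k|\in[\frac34,\frac54]$, which verifies Assumption 4.

Suppose an optimal arc to $x_N=1$ begins with exactly $j\ge1$ negative states. Replace them by $1$, and put $Q=400\sum_{k\le j}(x_k+1)^2$. The deterministic cost falls by at least $\frac9{16}+\frac94-\frac{17}{16}+Q=\frac74+Q$. The noise term rises by at most
$$2\Big|\sum_{k\le j}\zeta_k\Big|+Q+\frac1{1600}\sum_{k\le j}\zeta_k^2 .$$
For $N\le\sigma^{-2}/6$, Kolmogorov's inequality bounds all partial sums by $\frac12$ in absolute value with probability at least $\frac59$. On that event the replacement lowers the cost, a contradiction. Hence $u_1\ge\frac34$. Symmetrically, on the same event, an optimal arc to $-1$ has $u_1\le-\frac34$. Without noise the argument applies to every $N$. ∎

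The logarithm in Theorem 3 is also needed. With $P(x)=400x^2$, the difference of two optimal arcs satisfies $\delta_{k+1}=402\delta_k-\delta_{k-1}$ and $\delta_0=0$. Hence $\rho_N\ge4\cdot402^{1-N}$ for every noise value.

### B. Limitations

The exponent in Theorem 3 is far too large for selecting a horizon in practice. The best exponent of $1/\sigma$ lies between $2$ and $\kappa n^2$, and whether it must grow with $n$ remains open.

The theorem needs noise on both state and input references, and it excludes active hard constraints. Optimality always refers to the perturbed references that the controller actually receives.

Finally, Theorem 3 bounds look-ahead rather than running time, since (2) and (3) involve global optimization. For finite-state plants with tabulated stage costs, each extension takes $O(|\mathcal X|^4)$ operations, so Theorem 2 bounds the expected running time as well.

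## VI. Conclusion

A nonconvex objective can keep an adaptive horizon open forever. For smooth, uniformly controllable plants of fixed dimension with inactive bounds, weak reference noise closes it after polynomially many stages in expectation. Further accuracy then costs only logarithmically many more. The reason is that an optimal state carries too little information between past and future to keep two distinct plans tied for long. A forward recursion can therefore certify the globally optimal control in this class without assuming convexity or a turnpike.
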